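# Second order optimality conditions for bang–bang controls with a Cantor set of switchings

Claude

*Autonomous unpublished manuscript*

**Abstract:** The classical second order conditions for a bang–bang control use its finitely many switching times and the slopes of the switching function. Neither is available when the cost contains a Brownian price. We show that the local time of the switching function replaces both. The problems considered have a fixed time interval, a box as control set, and mixed endpoint equalities and inequalities. Under hypotheses on local times, we obtain a necessary condition for a minimum and a characterization of quadratic growth, without uniqueness of multipliers. Suppose next that each control is charged, with a positive weight, a typical path of fractional Brownian motion of any Hurst index, the other coefficients of the control being locally Lipschitz. Then every normal extremal satisfies our hypotheses, and the discontinuous Pontryagin system has a $C^1$ flow. Moreover, for almost every linear perturbation of the endpoint cost and shift of the constraints, a normal extremal is a local minimum if and only if it passes a finite-dimensional Jacobi test.

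**Keywords:** bang–bang control, second order conditions, critical cone, local time, fractional Brownian motion, conjugate points.

## 1. Introduction

We consider problems that are linear in the control and whose coefficients are only continuous in time. A typical case is a storage facility operated against a given, very irregular price path.

For smooth coefficients, second order conditions are known in two forms. Milyutin and Osmolovskii (1998) use a quadratic form whose leading term $\sum D^k(H)\bar\xi_k^2$ contains the slopes of the switching function. Agrachev, Stefani and Zezza (2002) use the Hessian of an induced problem in the switching times. Osmolovskii and Maurer (2005) established that the two forms agree, also when the multipliers are not unique. The notions of minimum in these works make sense without any differentiability in time, while the two tests do not. What remains of the form, of the induced problem and of their agreement when the switching function has no slope and no switching time is isolated?

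Later work covers double switchings (Poggiolini and Spadini, 2011), Jacobi curves for the Fuller phenomenon (Agrachev and Beschastnyi, 2018) and finite concatenations of regular arcs (Agrachev and Motta, 2026), all for smooth data. Osmolovskii and Veliov (2020) need no switching structure, but assume an $L^1$ growth inequality on all admissible variations. Closest to our Section 3 are the abstract no-gap conditions of Christof and Wachsmuth (2018), from whom we take the idea of treating critical directions as measures. They evaluate their curvature term for $C^1$ switching functions with nonzero gradient on the zero set. We know of no explicit no-gap condition for nowhere differentiable switching functions.

Our answer is as follows. The sum over switchings becomes an integral against a local time, and the variables of the induced problem become switching *thresholds*. For a rough price the resulting theory is more complete than the smooth one. It applies to all normal extremals, with no assumption excluding singular arcs, tangential switchings or simultaneous switchings.

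The adjoint variable depends on the whole price path, so we need local times along all Lipschitz curves at once. For Brownian motion, local times on families of Hölder curves were studied by Bass and Burdzy (2001). The regularizing effect of such paths on discontinuous differential equations is known from Bass and Burdzy (1999), Davie (2007), and Catellier and Gubinelli (2016). We prove the version needed here for every Hurst index, using a multiscale count in the spirit of Balka and Peres (2014).

Section 2 states the problem and the hypotheses. Section 3 derives the quadratic conditions. Section 4 contains the main results, on rough prices, and Section 5 proves them.

## 2. Bang–bang control problems with coefficients continuous in time

### 2.1. The main problem

Let $\Delta=[0,1]$, $x(t)\in\mathbb R^n$ and $p=(x(0),x(1))$. The problem is

$$\text{Minimize}\quad \mathcal J=J(p)+\int_0^1f^0(t,x,u)\,dt\tag{1}$$

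subject to

$$\dot x=f(t,x,u),\quad u(t)\in U=[0,1]^m,\quad F(p)\le0,\quad K(p)=0,\tag{2}$$

where

$$f=a(t,x)+\sum_iB_i(t,x)u_i,\qquad f^0=a^0(t,x)+\sum_iB^0_i(t,x)u_i.\tag{3}$$

The functions $J,F,K$ are $C^2$. The coefficients in (3) and their first and second $x$-derivatives are continuous on $\Delta\times\mathbb R^n$.

Fix an admissible trajectory $\hat{\mathcal T}=(\hat x,\hat u)$ with cost $\hat{\mathcal J}$, and let $\mathcal I$ be its set of active inequalities. For $\zeta=(y,v)\in\mathbb R^n\times L^1$ put $\|\zeta\|=|y|+\sum_i\|v_i\|_1$. For small $\zeta$, solve the state equation with $x(0)=\hat x(0)+y$ and $u=\hat u+v$, and set

$$\mathcal G(\zeta)=(\mathcal J-\hat{\mathcal J},F_{\mathcal I}(p),K(p))\in\mathbb R^N,\qquad P=\mathbb R_+^{1+|\mathcal I|}\times\{0\}\subset\mathbb R^N.$$

We call $\zeta$ *feasible* if $\hat u+v\in U$ a.e.

**Definition 2.1** *The trajectory $\hat{\mathcal T}$ is a Pontryagin minimum if no admissible trajectory with $\|\zeta\|$ sufficiently small has lower cost. It is a strict strong minimum if every other admissible trajectory with $\|x-\hat x\|_\infty$ sufficiently small has higher cost. It has quadratic growth if, for some $c>0$ and all small feasible $\zeta$,*

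$$\operatorname{dist}(\mathcal G(\zeta),-P)\ge c\|\zeta\|^2.$$

Quadratic growth is a local version of the $\gamma_1$-sufficiency of Milyutin and Osmolovskii. It gives $\mathcal J-\hat{\mathcal J}\ge c\|\zeta\|^2$ on nearby admissible trajectories.

### 2.2. Multipliers

For any row vector $\lambda=(\alpha_0,\alpha,\beta)\in\mathbb R^N$ put

$$H=\alpha_0f^0+\psi f,\qquad l=\alpha_0J+\alpha F_{\mathcal I}+\beta K,\qquad\sigma_i=\alpha_0B_i^0+\psi B_i.$$

Let $\psi=\psi^\lambda$ solve $\dot\psi=-H_x$, $\psi(1)=l_{x_1}$ along $\hat{\mathcal T}$. The resulting switching functions $\sigma_i^\lambda(t)$ are continuous.

By the implicit function theorem in $C(\Delta,\mathbb R^n)$, the map $\mathcal G$ is $C^2$ near zero in $\mathbb R^n\times L^1$. Its derivatives at zero are

$$\lambda\mathcal G'\zeta=(\psi(0)+l_{x_0})y+\int\sigma^\lambda v\,dt,\tag{4}$$

$$\lambda\mathcal G''(\zeta,\zeta)=\langle l_{pp}\tilde p,\tilde p\rangle+\int\Big(\langle H_{xx}\tilde x,\tilde x\rangle+2\sum_iv_i\,\sigma_{i,x}\tilde x\Big)dt,\tag{5}$$

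where $\dot{\tilde x}=f_x\tilde x+Bv$, $\tilde x(0)=y$ and $\tilde p=(y,\tilde x(1))$.

Let $M_0$ be the compact set of all $\lambda$ such that $|\lambda|=1$, $\alpha_0\ge0$, $\alpha\ge0$, $\psi(0)=-l_{x_0}$, and $\hat u(t)$ minimizes $\sigma^\lambda(t)u$ over $U$ for a.e. $t$.

### 2.3. Bang–bang controls with a local time

Weak convergence of measures, written $\rightharpoonup$, means convergence against continuous functions.

**Definition 2.2** *A continuous function $s$ on $\Delta$ has the finite measure $\mu$ as its local time if, for both signs,*

$$\varepsilon^{-1}\mathbf 1\{0\le\pm s\le\varepsilon\}\,dt\rightharpoonup\mu\qquad(\varepsilon\downarrow0).$$

In this case $\operatorname{meas}\{|s|\le\varepsilon\}=O(\varepsilon)$, and $s=0$ on $\operatorname{supp}\mu$. Moreover,

$$\frac1\varepsilon\int\Phi\big(t,s(t)/\varepsilon\big)\,dt\to\iint\Phi(t,r)\,dr\,d\mu(t)\tag{6}$$

for every bounded, compactly supported Borel function $\Phi$ that is continuous $\mu\otimes dr$-a.e. Indeed, the definition gives (6) for products of a continuous function of $t$ with $\mathbf 1_{[0,R]}(\pm r)$. Uniform approximation gives it for continuous $\Phi$, and the portmanteau theorem gives the rest.

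Our first hypothesis is:

**(L1)** $\hat u_i=\mathbf 1\{s_i<0\}$ a.e., where $s_i$ has a local time $\mu_i$, and no two of the $\mu_i$ have a common atom.

Let $\mathcal N$ be the linear space of all $\lambda$ with $\psi(0)=-l_{x_0}$ and $\sigma_i^\lambda=0$ on $\operatorname{supp}\mu_i$ for all $i$. Since $s_i$ takes both signs near each point of $\operatorname{supp}\mu_i$, we have $M_0\subset\mathcal N$. The second hypothesis asks for an approximate derivative of $\sigma_i^\lambda$ with respect to $s_i$.

**(L2)** For each $\lambda\in\mathcal N$ there are $D_i^\lambda\in C(\Delta)$ such that, for every $\delta>0$,

$$\operatorname{meas}\{|s_i|\le\varepsilon,\ |\sigma_i^\lambda-D_i^\lambda s_i|>\delta\varepsilon\}=o(\varepsilon).$$

The third hypothesis is needed only for sufficiency.

**(L3)** There are $\hat\lambda\in M_0$ and $c>0$ with $|\sigma_i^{\hat\lambda}|\ge c|s_i|$ for all $i$.

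We choose $D_i^\lambda$ on a basis of $\mathcal N$ and extend it linearly. Restricting (L2) to $\{\varepsilon/2<s_i\le\varepsilon\}$ and using (6), we see that $D_i^\lambda$ is uniquely determined on $\operatorname{supp}\mu_i$. In the same way, $D_i^\lambda\ge0$ there if $\lambda\in M_0$.

For each integer $k$, the sets $\{|s_i|\le k\varepsilon,\ |\sigma_i^\lambda-D_i^\lambda s_i|>\varepsilon/k\}$ have measure $o(\varepsilon)$. Take their union over $i$ and over the basis, and let $k=k(\varepsilon)\to\infty$ slowly. This gives sets $E_\varepsilon$ such that, for all $R>0$ and $\lambda\in\mathcal N$,

$$\operatorname{meas}E_\varepsilon=o(\varepsilon),\qquad\sup_{\{|s_i|\le R\varepsilon\}\setminus E_\varepsilon}|\sigma_i^\lambda-D_i^\lambda s_i|=o(\varepsilon).\tag{7}$$

## 3. Quadratic necessary and sufficient conditions

Hypotheses (L1) and (L2) are assumed throughout this section.

### 3.1. Critical cone and quadratic form

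Let $\mathcal Z=\mathbb R^n\times\prod_iL^2(\mu_i)$, and let $V$ be the fundamental matrix of $\dot V=f_xV$ with $V(0)=\mathrm{Id}$. For $\bar z=(\bar x_0,\eta)\in\mathcal Z$ put

$$\bar x(t)=V(t)\Big(\bar x_0+\sum_i\int_{[0,t]}V^{-1}B_i\eta_i\,d\mu_i\Big),\qquad\bar p=(\bar x_0,\bar x(1)).\tag{8}$$

Set $\bar x_{\rm av}(t)=\frac12(\bar x(t-)+\bar x(t))$, with $\bar x(0-)=\bar x_0$. Define $A:\mathcal Z\to\mathbb R^N$ by

$$\lambda A\bar z=(\psi(0)+l_{x_0})\bar x_0+\sum_i\int\sigma_i^\lambda\eta_i\,d\mu_i\qquad(\lambda\in\mathbb R^N).\tag{9}$$

The constraint components of $A\bar z$ are $F_{\mathcal I}'\bar p$ and $K'\bar p$, and $A\mathcal Z=\mathcal N^\perp$. The *critical cone* is $\mathcal K=\{\bar z:A\bar z\in-P\}$. For $\lambda\in\mathcal N$ set

$$\Omega(\lambda,\bar z)=\sum_i\int D_i^\lambda\eta_i^2\,d\mu_i+Q(\lambda,\bar z),\tag{10}$$

$$Q(\lambda,\bar z)=\langle l_{pp}\bar p,\bar p\rangle+\int\langle H_{xx}\bar x,\bar x\rangle\,dt+2\sum_i\int\eta_i\,\sigma_{i,x}\bar x_{\rm av}\,d\mu_i.$$

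### 3.2. The optimality conditions

**Theorem 3.1** *Assume (L1) and (L2). If $\hat{\mathcal T}$ is a Pontryagin minimum, then $M_0\ne\emptyset$ and*

$$\max_{\lambda\in M_0}\Omega(\lambda,\bar z)\ge0\quad\text{for all }\bar z\in\mathcal K.$$

**Theorem 3.2** *Assume (L1)–(L3). Then $\hat{\mathcal T}$ has quadratic growth if and only if*

$$\max_{\lambda\in M_0}\Omega(\lambda,\bar z)>0\quad\text{for all }\bar z\in\mathcal K\setminus\{0\}.$$

*In that case $\hat{\mathcal T}$ is a strict strong minimum.*

To compare with the classical case, let the data be smooth and let there be finitely many switchings $\tau_k$, each of one component. Take $s_i=\pm(t-\tau_k)$ near the switchings of $\hat u_i$, and $s_i\ne0$ elsewhere. Then $\mu_i$ is the counting measure of these points, and (L2) holds with $D_i^\lambda(\tau_k)=D^k(H)$. With $\bar\xi_k=[\hat u_i]^k\eta_i(\tau_k)$, formula (10) becomes formula (22) of Osmolovskii and Maurer (2005). Conditions (a) and (b) of their Theorem 3.2 give (L3).

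### 3.3. The induced problem in the thresholds

**Lemma 3.1** *Let $\varepsilon_k\to0+$, $\zeta^k=(y^k,v^k)$ and $\bar z\in\mathcal Z$. Suppose that $y^k/\varepsilon_k\to\bar x_0$, that $\varepsilon_k^{-1}v_i^k\,dt\rightharpoonup\eta_i\mu_i$, and that $\varepsilon_k^{-1}|v_i^k|\,dt$ has a weak limit absolutely continuous with respect to $\mu_i$. Then $\mathcal G(\zeta^k)=\varepsilon_kA\bar z+o(\varepsilon_k)$ and, for $\lambda\in\mathcal N$,*

$$\lambda\mathcal G(\zeta^k)=\int\sigma^\lambda v^k\,dt+\tfrac12\varepsilon_k^2Q(\lambda,\bar z)+o(\varepsilon_k^2).$$

*Proof.* By Taylor's formula and (4), it suffices to pass to the limit in (5) divided by $\varepsilon_k^2$. The functions $\tilde x^k/\varepsilon_k$ are bounded and converge to $\bar x$ at $t=1$ and outside a countable set. So only the double integrals

$$\varepsilon_k^{-2}\iint_{t'<t}R_{ij}(t,t')v_i^k(t)v_j^k(t')\,dt'dt,\qquad R_{ij}=\sigma_{i,x}(t)V(t)V^{-1}(t')B_j(t'),$$

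need attention.

For $i=j$, symmetrize to the continuous kernel $\frac12R_{ii}(\max(t,t'),\min(t,t'))$ on $\Delta^2$. In the limit the diagonal has weight $\frac12$, which produces $\bar x_{\rm av}$. For $i\ne j$, the kernel is discontinuous only on the diagonal. By (L1), the diagonal is null for the limit of the product of the total variations. Hence these integrals converge too. ■

Call $\bar z$ *continuous* if $\eta\in C(\Delta,\mathbb R^m)$. We wish to move the thresholds, that is, to use the controls $\mathbf 1\{s_i<\varepsilon\eta_i\}$. To obtain continuous dependence on $\eta$ and to avoid $E_\varepsilon$, we modify them slightly:

$$v_i^{\varepsilon,\eta}=\mathbf 1_{\Delta\setminus E_\varepsilon}\operatorname{sgn}(s_i)\min\big\{1,\ \varepsilon^{-2}(\varepsilon\eta_i\operatorname{sgn}s_i-|s_i|)_+\big\}.\tag{11}$$

These variations are feasible. The next statement is the counterpart of the equality between $\Omega$ and the Hessian of the induced problem.

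**Proposition 3.1** *Let $\varepsilon_k\to0+$, let continuous $\eta^k$ converge uniformly to $\eta$, and put $v^k=v^{\varepsilon_k,\eta^k}$. Then $\hat u_i+v_i^k=\mathbf 1\{s_i<\varepsilon_k\eta_i\}$ outside a set of measure $o(\varepsilon_k)$. Moreover, for $\lambda\in\mathcal N$,*

$$\frac{v_i^k\,dt}{\varepsilon_k}\rightharpoonup\eta_i\mu_i,\qquad\frac{|v_i^k|\,dt}{\varepsilon_k}\rightharpoonup|\eta_i|\mu_i,\qquad\frac1{\varepsilon_k^2}\int\sigma_i^\lambda v_i^k\,dt\to\frac12\int D_i^\lambda\eta_i^2\,d\mu_i.$$

*In particular, $\lambda\mathcal G(\varepsilon\bar x_0,v^{\varepsilon,\eta})=\frac12\varepsilon^2\Omega(\lambda,\bar z)+o(\varepsilon^2)$.*

*Proof.* Fix $\delta>0$. For large $k$, the exceptional set lies in

$$E_{\varepsilon_k}\cup\{s_i=0\}\cup\{|s_i/\varepsilon_k-\eta_i|\le\delta\}.$$

By (6) and (7), its measure is at most $(2\delta\mu_i(\Delta)+o(1))\varepsilon_k$. This proves the first assertion.

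Put $\phi(t,r)=\mathbf 1\{r<\eta_i(t)\}-\mathbf 1\{r<0\}$. The three limits follow from (6) with $\Phi=\phi$, $|\phi|$ and $D_i^\lambda r\phi$. In the third, (7) allows us to replace $\sigma_i^\lambda$ by $D_i^\lambda s_i$. Lemma 3.1 gives the last assertion. ■

### 3.4. Proofs of the quadratic conditions

Continuous elements are dense in $\mathcal Z$. Hence $A$ has a linear right inverse $S$ on $\mathcal N^\perp$ whose values are continuous elements. If $z'$ is continuous and close to $\bar z\in\mathcal K$, then so is $z'+SA(\bar z-z')$, and this element lies in $\mathcal K$. Thus continuous elements are dense in $\mathcal K$.

Let $\Pi$ be the orthogonal projection onto $\mathcal N$. Define $q(\bar z)\in\mathcal N$ by $\lambda q(\bar z)=\frac12\Omega(\lambda,\bar z)$ for $\lambda\in\mathcal N$. Put

$$\mathcal C=\{\mathcal G'(0,v):v\in L^\infty,\ s_iv_i\ge0\text{ for all }i\},\qquad\Gamma=\Pi(\mathcal C+P).$$

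By (4), $M_0$ is the set of unit vectors of the cone dual to $\Gamma$ in $\mathcal N$. We also write $|\bar z|_1=|\bar x_0|+\sum_i\int|\eta_i|\,d\mu_i$.

**Lemma 3.2** *Let $\bar z$ be continuous and let $W\subset\mathbb R^N$ be convex. Suppose that $q(\bar z)+\Pi(\mathcal C+W)$ is a neighbourhood of zero in $\mathcal N$. Then for small $\varepsilon>0$ there are feasible $\zeta_\varepsilon$ with*

$$\mathcal G(\zeta_\varepsilon)\in\varepsilon A\bar z-\varepsilon^2W,\qquad\|\zeta_\varepsilon\|/\varepsilon\to|\bar z|_1.$$

*Proof.* Interpolate between the vertices of a small simplex around zero. On a ball $|\omega|\le\rho$ in $\mathcal N$, this gives an affine map $\omega\mapsto(v_\omega,e_\omega)\in L^\infty\times W$ with $s_iv_{\omega,i}\ge0$ and

$$q(\bar z)+\Pi\big(\mathcal G'(0,v_\omega)+e_\omega\big)=\omega.$$

Choose $\rho'>0$ so that $|q(\bar z+S\xi)-q(\bar z)|\le\rho/2$ for $\xi\in\mathcal N^\perp$, $|\xi|\le\rho'$. Write $\bar z+S\xi=(\bar x_0^\xi,\eta^\xi)$ and define $\zeta=(\varepsilon\bar x_0^\xi,v)$ by

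$$v_i=v_i^{\varepsilon,\eta^\xi}+\varepsilon^2\big(1-|v_i^{\varepsilon,\eta^\xi}|\big)v_{\omega,i}.$$

For small $\varepsilon$ this variation is feasible and continuous in $(\xi,\omega)$. Its second term differs from $\varepsilon^2v_{\omega,i}$ by $O(\varepsilon^3)$ in $L^1$.

Put $\Theta=\mathcal G(\zeta)-\varepsilon A\bar z+\varepsilon^2e_\omega$. Lemma 3.1 and Proposition 3.1 give

$$T_\varepsilon(\xi,\omega):=\big(\varepsilon^{-1}(\Theta-\Pi\Theta),\ \varepsilon^{-2}\Pi\Theta\big)\to\big(\xi,\ \omega+q(\bar z+S\xi)-q(\bar z)\big).$$

The convergence is uniform, because these results apply along every convergent sequence of parameters. Hence $\mathrm{id}-T_\varepsilon$ maps the product of the two balls into itself for small $\varepsilon$. By Brouwer's theorem $T_\varepsilon$ has a zero $(\xi_\varepsilon,\omega_\varepsilon)$, and necessarily $\xi_\varepsilon\to0$. Proposition 3.1 then gives the limit of the norms. ■

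*Proof of Theorem 3.1.* Suppose the conclusion fails. Then some continuous $\bar z\in\mathcal K$ has $\lambda q(\bar z)<0$ for all $\lambda\in M_0$; if $M_0$ is empty, take $\bar z=0$. By separation, $-q(\bar z)$ is interior to $\Gamma$ in $\mathcal N$. So Lemma 3.2 applies with $W=(\delta,0,\dots,0)+P$ for some $\delta>0$. It gives admissible trajectories with $\|\zeta_\varepsilon\|\to0$ and cost at most $\hat{\mathcal J}-\delta\varepsilon^2$. ■

*Proof of Theorem 3.2.*

*Growth implies positivity.* Let $\bar z\in\mathcal K$ satisfy $|\bar z|_1=1$ and $\max_{M_0}\Omega(\cdot,\bar z)\le0$. Then $-q(\bar z)\in\overline\Gamma$. Given $\delta>0$, choose a continuous $z'\in\mathcal K$ with $|z'|_1>\frac12$ and $\operatorname{dist}(-q(z'),\Gamma)<\delta$. Apply Lemma 3.2 to $z'$ with $W=P+\{|e|<\delta\}$. For small $\varepsilon$ it gives

$$\operatorname{dist}(\mathcal G(\zeta_\varepsilon),-P)\le\delta\varepsilon^2\le4\delta\|\zeta_\varepsilon\|^2.$$

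Since $\delta$ is arbitrary, growth fails.

*Positivity implies growth.* Suppose that $\zeta^k$ are feasible, $0<\varepsilon_k=\|\zeta^k\|\to0$ and $\operatorname{dist}(\mathcal G(\zeta^k),-P)=o(\varepsilon_k^2)$. Then $\lambda\mathcal G(\zeta^k)\le o(\varepsilon_k^2)$ for $\lambda\in M_0$. By (4) and (L3),

$$\int|s_i||v_i^k|\,dt=O(\varepsilon_k^2).$$

Let $\pi_i^k$ be the image of $\varepsilon_k^{-1}|v_i^k|\,dt$ under $t\mapsto(t,s_i(t)/\varepsilon_k)$. These measures on $\Delta\times\mathbb R$ have bounded masses and first moments, so they are tight. Pass to a subsequence along which they converge and $y^k/\varepsilon_k\to\bar x_0$. By (6) the limits have the form $\theta_i(t,r)\,dr\,d\mu_i$ with $0\le\theta_i\le1$. By tightness,

$$|\bar x_0|+\sum_i\iint\theta_i\,dr\,d\mu_i=1.\tag{12}$$

Put $\eta_i=\int\theta_i\operatorname{sgn}r\,dr$ and $\mathcal E_i=\int|r|\theta_i\,dr\in L^1(\mu_i)$. Since $0\le\theta_i\le1$, we have $\mathcal E_i\ge\eta_i^2/2$. Thus $\bar z=(\bar x_0,\eta)\in\mathcal Z$. As $v_i^k=|v_i^k|\operatorname{sgn}s_i$, Lemma 3.1 applies and shows that $\bar z\in\mathcal K$.

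For $\lambda\in M_0$ the integrand $\sigma_i^\lambda v_i^k$ is nonnegative. Multiply it by $\mathbf 1_{\Delta\setminus E_{\varepsilon_k}}\chi(s_i/\varepsilon_k)$, where $0\le\chi\le1$ is a continuous cutoff. Use (7), and then let $\chi\uparrow1$. This yields

$$\liminf_k\varepsilon_k^{-2}\int\sigma_i^\lambda v_i^k\,dt\ge\int D_i^\lambda\mathcal E_i\,d\mu_i\ge\frac12\int D_i^\lambda\eta_i^2\,d\mu_i.$$

By Lemma 3.1, $\Omega(\lambda,\bar z)\le0$ for all $\lambda\in M_0$, so $\bar z=0$. The same lemma and (L3) now give $\int|r|\,d\pi_i^k\to0$. Hence all $\theta_i$ vanish, which contradicts (12).

*Strong minimum.* Let $(x^k,\hat u+v^k)$ be admissible, with cost at most $\hat{\mathcal J}$ and $x^k\to\hat x$ uniformly. We may assume that $v^k\to v$ weakly-$*$ in $L^\infty$. Passing to the limit in (1) and (2) gives $Bv=0$ and $\int B^0v\,dt\le0$. Thus $\int\sigma^{\hat\lambda}v\,dt\le0$, and $v=0$ by (L3). Consequently $\|v_i^k\|_1=\int v_i^k\operatorname{sgn}s_i\,dt\to0$. Quadratic growth forces the trajectories to equal $\hat{\mathcal T}$ for large $k$. ■

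## 4. Main results

### 4.1. Rough prices

**Definition 4.1** *A function $w\in C(\Delta)$ is rough of index $h\in(0,1)$ if the following holds. For every dyadic interval $I$, the image of $dt|_I$ under $w$ has a continuous density $\ell(I,\cdot)$. Moreover, there is $\nu\in(0,1)$ such that, for every $\kappa>0$ and all $I,r,r'$,*

$$\operatorname{osc}_Iw\le C_\kappa|I|^{h-\kappa},\qquad|\ell(I,r)-\ell(I,r')|\le C_\kappa|I|^{1-h-h\nu-\kappa}|r-r'|^\nu.\tag{13}$$

**Proposition 4.1** *For every $h\in(0,1)$, almost every path of fractional Brownian motion with Hurst index $h$ is rough of index $h$.*

From now on we assume:

**(P)** $B_i^0(t,x)=b_i(t,x)+w_i(t)c_i(t,x)$, where each $w_i$ is rough and $c_i>0$. The functions $b_i,c_i$ have the regularity of Section 2.1, and $B_i,b_i,c_i$ are locally Lipschitz in $(t,x)$.

The prices $w_i$ may be arbitrarily small, and they may coincide. All results below are deterministic. For random prices, the exceptional set of paths therefore depends neither on the other data nor on the extremal.

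### 4.2. Quadratic conditions for all normal extremals

A *normal extremal* is an admissible trajectory having some $\hat\lambda\in M_0$ with $\hat\alpha_0>0$. Other multipliers, including abnormal ones, are allowed. We rescale $\hat\lambda$ so that $\hat\alpha_0=1$. Then

$$\sigma_i=c_i(w_i+g_i),\qquad g_i(t,x,\psi)=(b_i+\psi B_i)/c_i.$$

**Theorem 4.1** *Under (P), every normal extremal is bang–bang and satisfies (L1)–(L3), with*

$$s_i=w_i+g_i(t,\hat x,\hat\psi),\qquad D_i^\lambda=\alpha_0c_i,$$

*and with atomless local times $\mu_i$. Hence Theorems 3.1 and 3.2 apply to it, with*

$$\Omega(\lambda,\bar z)=\langle l_{pp}\bar p,\bar p\rangle+\int\langle H_{xx}\bar x,\bar x\rangle\,dt+\sum_i\int\big(\alpha_0c_i\eta_i^2+2\eta_i\,\sigma_{i,x}\bar x\big)\,d\mu_i.\tag{14}$$

Call $\tau\in(0,1)$ a switching point of $\hat u_i$ if $\hat u_i$ is not a.e. constant in any neighbourhood of $\tau$. If $\mu_i\ne0$, its support is a Cantor set whose points in $(0,1)$ are switching points.

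For a Brownian price there is almost surely no isolated switching point on any normal extremal. At such a point, $\pm w_i(t)+Lt$ would have a point of increase for some integer $L$. This is excluded by the theorem of Dvoretzky, Erdős and Kakutani (1961), that Brownian paths have no points of increase, together with the Cameron–Martin theorem. So in this case no switching time can be moved individually.

### 4.3. The extremal flow and the Jacobi test

Normal extremals solve the discontinuous system

$$\dot x=H_\psi,\qquad\dot\psi=-H_x,\qquad u_i=\mathbf 1\{w_i(t)+g_i(t,x,\psi)<0\},\qquad\alpha_0=1.\tag{15}$$

**Theorem 4.2** *Under (P), every initial value problem for (15) has a unique maximal absolutely continuous solution $X=(x,\psi)$. The set $\mathcal O$ of values $X(0)$ whose solution exists on $\Delta$ is open, and $X(0)\mapsto X(1)$ is $C^1$ on $\mathcal O$. Its derivative is the transition matrix of the Jacobi system*

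$$\begin{aligned}d\bar x&=f_x\bar x\,dt+\textstyle\sum_iB_i\eta_i\,d\mu_i,\\ d\bar\psi&=-(\bar\psi f_x+\bar x^TH_{xx})\,dt-\textstyle\sum_i\sigma_{i,x}\eta_i\,d\mu_i,\\ \eta_i&=-(\sigma_{i,x}\bar x+\bar\psi B_i)/c_i.\end{aligned}\tag{16}$$

The solutions of (16) form a space of dimension $2n$, and each determines an element $\bar z=(\bar x(0),\eta)\in\mathcal Z$.

For a subspace $\mathcal S\subset\mathbb R^{2n}$ put $\mathcal Z_{\mathcal S}=\{\bar z:\bar p\in\mathcal S\}$. If $\hat\alpha_j>0$ for all $j\in\mathcal I$, the identity $\hat\lambda A=0$ shows that $\mathcal K=\mathcal Z_{\mathcal S}$ with $\mathcal S=\ker(F_{\mathcal I}',K')$.

**Theorem 4.3** *Assume (P) and let $\hat{\mathcal T}$ be a normal extremal. The form $\Omega(\hat\lambda,\cdot)$ is positive definite on $\mathcal Z_{\mathcal S}$ if and only if both of the following hold.*

*(J1) If $\tau\in(0,1]$ and a solution of (16) has $\bar x(0)=\bar x(\tau)=0$, then each $\eta_i$ vanishes $\mu_i$-a.e. on $[0,\tau]$.*

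*(J2) Every solution of (16) with $\bar p\in\mathcal S$ and $\bar z\ne0$ satisfies*

$$\langle l_{pp}\bar p,\bar p\rangle+\bar\psi(0)\bar x(0)-\bar\psi(1)\bar x(1)>0.$$

### 4.4. Generic necessity of the sufficient condition

For a parameter $e=(e_J,e_F,e_K)$, replace $J(p)$, $F$, $K$ by $J(p)-e_Jp$, $F-e_F$, $K-e_K$.

**Theorem 4.4** *Assume (P). For Lebesgue-almost every $e$, each normal extremal has a one-point set $M_0$, satisfies $\hat\alpha_j>0$ for $j\in\mathcal I$, and the following properties of it are equivalent:*

*(a) it is a Pontryagin minimum;*

*(b) it satisfies (J1) and (J2) with $\mathcal S=\ker(F_{\mathcal I}',K')$;*

*(c) it has quadratic growth;*

*(d) it is a strict strong minimum.*

**Example.** Minimize $\int_0^1(\frac k2x^2+wu)\,dt$ subject to $\dot x=u-\frac12$, with fixed endpoints satisfying $|x(0)|+|x(1)|<\frac12$.

If $w=0$ and $k>0$, the minimizer contains the singular arc $x=0$. Fast oscillations of the control on this arc rule out quadratic growth. So without roughness, (a) fails to imply (c) for an open set of parameters.

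Now let $w$ be rough. An abnormal multiplier would force $u\equiv0$ or $u\equiv1$, which is not admissible. Hence every extremal is normal and bang–bang, and

$$\Omega=\int\eta^2\,d\mu+k\int\bar x^2\,dt,\qquad d\bar x=\eta\,d\mu,\qquad\bar x(0)=\bar x(1)=0.$$

Since $\bar x(t)^2\le\frac14\mu(\Delta)\int\eta^2d\mu$, every extremal with $k\mu(\Delta)>-4$ is a strict strong minimum.

## 5. Proofs of the main results

### 5.1. Local times along Lipschitz curves

*Proof of Proposition 4.1.* We use the following known facts (Xiao, 1997, in particular Lemma 2.5; see also Anzeletti, Richard and Tanré, 2021, Section 4.3). Fractional Brownian motion has a jointly continuous local time. There is $\nu_0\in(0,1)$ such that, for every even $k$ and all $r,r'$,

$$\mathbb E|\ell(\Delta,r)-\ell(\Delta,r')|^k\le C_k|r-r'|^{k\nu_0}.$$

Fix $0<\nu<\nu_0$. By Kolmogorov's criterion, the $\nu$-Hölder seminorm of $\ell(\Delta,\cdot)$ on $[j,j+1]$ has all moments bounded uniformly in $j\in\mathbb Z$. It vanishes unless $\max|w|\ge|j|-1$, and $\max|w|$ has Gaussian tails. By the Cauchy–Schwarz inequality and summation over $j$, the seminorm $[\ell(\Delta,\cdot)]_\nu$ on $\mathbb R$ has all moments.

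By self-similarity and stationarity of increments, the law of

$$|I|^{-h}\operatorname{osc}_Iw+|I|^{-(1-h-h\nu)}[\ell(I,\cdot)]_\nu$$

does not depend on $I$. By the Borel–Cantelli lemma, for each rational $\kappa>0$ this quantity exceeds $|I|^{-\kappa}$ for only finitely many dyadic $I$. ■

Fix a rough $w$. Since $\ell(I,\cdot)$ vanishes outside $w(I)$, (13) also gives

$$\ell(I,r)\le C_\kappa|I|^{1-h-\kappa}\quad\text{for every }\kappa>0.\tag{17}$$

Let $\mathcal D_j$ be the family of closed dyadic intervals of length $2^{-j}$, and let $t_I$ be the left endpoint of $I$. Let $\mathrm{Lip}_L$ be the set of $L$-Lipschitz functions on $\Delta$, and put $\gamma=\nu(1-h)/2$. Constants below may depend on $w$ and $L$, but not on $g\in\mathrm{Lip}_L$.

**Lemma 5.1** *For $g\in\mathrm{Lip}_L$, let $o_I(g)$ be the oscillation of $\ell(I,\cdot)$ on $\{r:|r+g(t_I)|\le L|I|\}$. Then*

$$\sum_{I\in\mathcal D_j}o_I(g)\le C2^{-j\gamma}.$$

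*Proof.* Call $I$ *active* if $\min_I|w+g|\le2L|I|^h$. Every dyadic ancestor of an active interval is active. Let $N_j$ be the number of active intervals in $\mathcal D_j$. We claim that $N_j\le C_\theta2^{j(1-h+\theta)}$ for every $\theta>0$.

Put $i=\lceil hj\rceil$ and let $I\in\mathcal D_i$. The function $g$ varies by at most $L2^{-hj}$ on $I$. So, by (13), throughout each active interval of $\mathcal D_j$ contained in $I$ we have

$$|w(t)+g(t_I)|\le C2^{-j(h-\kappa)}.$$

By (17), the subset of $I$ on which this holds has measure at most $C2^{-j(h-\kappa)}2^{-i(1-h-\kappa)}$. Therefore

$$N_j\le C2^{(j-i)(1-h)+2\kappa j}N_i.$$

For $N_j'=2^{-j(1-h+\theta)}N_j$ this reads $N_j'\le C2^{-\theta(j-i)+2\kappa j}N_i'$. Choose $2\kappa<\theta(1-h)$. For all large $j$ we then have $i<j$ and $N_j'\le N_i'$. The claim follows by induction.

If $o_I(g)\ne0$, then $w(I)$ meets the window in the statement, so $I$ is active. By (13), $o_I(g)\le C|I|^{1-h+\nu(1-h)-\kappa}$. Multiply by the bound on $N_j$ and take $\theta+\kappa\le\gamma$. ■

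**Proposition 5.1** *For every Lipschitz $g$, the function $w+g$ has a local time $\mu^g$. Moreover:*

*(a) $\mu^g(I)\le C|I|^\gamma$ for all intervals $I$ and all $g\in\mathrm{Lip}_L$, and $g\mapsto\mu^g$ is weakly continuous on $\mathrm{Lip}_L$ for the uniform norm.*

*(b) If $\varphi$ is Lipschitz and vanishes on $\operatorname{supp}\mu^g$, then for every $\delta>0$*

$$\operatorname{meas}\{|w+g|\le\varepsilon,\ |\varphi|>\delta\varepsilon\}=O(\varepsilon^{1+\gamma}).$$

*Proof.* For dyadic $I$ and $2^{-j}\le|I|$ put

$$\Sigma_j^g(I)=\sum_{I'\in\mathcal D_j,\ I'\subset I}\ell(I',-g(t_{I'})).$$

Since $\ell$ is additive in the interval, $|\Sigma_{j+1}^g(I)-\Sigma_j^g(I)|$ is at most the sum of $o_{I'}(g)$ over $I'\in\mathcal D_{j+1}$, $I'\subset I$. By Lemma 5.1, $\Sigma_j^g(I)$ converges uniformly on $\mathrm{Lip}_L$. The limit $\mu^g(I)$ is nonnegative, additive and continuous in $g$, and

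$$\sum_{I\in\mathcal D_j}|\mu^g(I)-\ell(I,-g(t_I))|\le C2^{-j\gamma}.\tag{18}$$

Together with (17), this gives $\mu^g(I)\le C|I|^\gamma$ for dyadic $I$. Hence $\mu^g$ extends to a measure with a $\gamma$-Hölder distribution function, and (a) holds.

The function $r\mapsto\Sigma_j^{g-r}(I)$ is the occupation density on $I$ of $w+g_j$, where $g_j$ is the dyadic step approximation of $g$. Letting $j\to\infty$ shows that $r\mapsto\mu^{g-r}(I)$ is a continuous occupation density of $w+g$ on $I$. Thus the measures in Definition 2.2 converge to $\mu^g$ on every dyadic interval, and so converge weakly.

For (b), let $L'>0$ be a Lipschitz constant of $\varphi$. Choose $j$ with $\delta\varepsilon/2<L'2^{-j}\le\delta\varepsilon$. Enlarge $L$ so that $L\ge2L'/\delta$; then $\varepsilon\le L2^{-j}$. If $I\in\mathcal D_j$ and $\mu^g(I)>0$, then $|\varphi|\le\delta\varepsilon$ on $I$. So only intervals with $\mu^g(I)=0$ contribute, and the measure in question is at most

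$$\int_{-\varepsilon}^\varepsilon\sum_{I\in\mathcal D_j}|\mu^{g-r}(I)-\mu^g(I)|\,dr.$$

By Lemma 5.1 and by (18) for $g$ and $g-r$, this is at most $C\varepsilon2^{-j\gamma}$. ■

*Proof of Theorem 4.1.* The function $g_i(t,\hat x(t),\hat\psi(t))$ is Lipschitz, so $s_i$ has an atomless local time. In particular $s_i\ne0$ a.e. Since $\sigma_i^{\hat\lambda}=c_is_i$, the minimum condition gives (L1), and (L3) holds. For $\lambda\in\mathcal N$, the function

$$\sigma_i^\lambda-\alpha_0c_is_i=(\psi^\lambda-\alpha_0\hat\psi)B_i$$

is Lipschitz and vanishes on $\operatorname{supp}\mu_i$. Proposition 5.1(b) gives (L2). ■

### 5.2. The flow

*Proof of Theorem 4.2.* Write (15) as $\dot X=Y_0(t,X)+\sum_iu_iY_i(t,X)$. The fields and their $X$-derivatives are continuous, and $Y_i=(B_i,-\sigma_{i,x})$ for $i\ge1$.

Along any Lipschitz curve $X$ we have $w_i+g_i(t,X)\ne0$ a.e. By dominated convergence, the integral operator of (15) is continuous on uniformly Lipschitz families of curves. Schauder's theorem gives local existence.

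Next let $g^0,g^1$ be Lipschitz and put $g^\theta=(1-\theta)g^0+\theta g^1$. For continuous $\varphi$, formula (6) shows that

$$\frac d{d\theta}\int\varphi\,\mathbf 1\{w+g^\theta<0\}\,dt=-\int\varphi\,(g^1-g^0)\,d\mu^{g^\theta}.$$

The right side is continuous in $\theta$ by Proposition 5.1(a). Integration gives the identity of measures

$$\big(\mathbf 1\{w+g^1<0\}-\mathbf 1\{w+g^0<0\}\big)dt=-(g^1-g^0)\,d\tilde\mu,\qquad\tilde\mu=\int_0^1\mu^{g^\theta}d\theta.\tag{19}$$

Let $X^0,X^1$ be solutions on a common compact interval, with values in a fixed ball. Extend them to $\Delta$ by constants, and put $X^\theta=(1-\theta)X^0+\theta X^1$. Apply (19) to $w_i$, $g_i(t,X^0)$ and $g_i(t,X^1)$. On the common interval, $Z=X^1-X^0$ satisfies the linear equation $dZ=(dM)Z$, where

$$\begin{aligned}dM={}&\Big[\int_0^1\Big(Y_{0,X}+\sum_iu_i^1Y_{i,X}\Big)(t,X^\theta)\,d\theta\Big]dt\\&-\sum_iY_i(t,X^0)\Big[\int_0^1g_{i,X}(t,X^\theta)\,d\theta\Big]d\tilde\mu_i.\end{aligned}$$

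Proposition 5.1(a) gives $|M|(I)\le C|I|^\gamma$, uniformly over such pairs of solutions. Gronwall's inequality for atomless measures yields $\max|Z|\le C|Z(t_0)|$ for every $t_0$ in the interval. Uniqueness follows. So does the openness of $\mathcal O$, by continuation.

Now let $X^1(0)\to X^0(0)\in\mathcal O$. Then $u^1\to u^0$ a.e., and $\tilde\mu_i$ converges weakly to the local time $\mu_i$ along $X^0$. Hence $M\rightharpoonup M^0$, where $M^0$ is given by the same formula with $X^1=X^0$.

The fundamental matrices of the equations $dZ=(dM)Z$ are uniformly Hölder. Every uniform limit of them solves the equation for $M^0$, whose solution is unique. So they converge, and this proves differentiability. The same argument, applied to $M^0$ as $X^0(0)$ varies, proves continuity of the derivative. Finally, $g_{i,X}=\sigma_{i,X}/c_i$ on $\operatorname{supp}\mu_i$, so the equation for $M^0$ is (16). ■

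### 5.3. The Jacobi test

We follow the scheme of Hestenes (1951). Write $\Omega(\cdot,\cdot)$ for the symmetric bilinear form of (14) at $\lambda=\hat\lambda$. Let $\bar z,z'\in\mathcal Z$, and let $\bar\psi$ be any solution of the second equation of (16) driven by $\bar z$. Integrating $d(\bar\psi x')$ gives

$$\begin{aligned}\Omega(\bar z,z')={}&\langle l_{pp}\bar p,p'\rangle+\bar\psi(0)x'(0)-\bar\psi(1)x'(1)\\&+\sum_i\int(c_i\eta_i+\sigma_{i,x}\bar x+\bar\psi B_i)\,\eta_i'\,d\mu_i.\end{aligned}\tag{20}$$

**Lemma 5.2** *If $\bar z$ is $\Omega$-orthogonal to $\mathcal Z_{\mathcal S}$, then it comes from a solution of (16) with*

$$\bar p^Tl_{pp}+(\bar\psi(0),-\bar\psi(1))\in\mathcal S^\perp.$$

*Proof.* By linear algebra there is $\pi\in\mathcal S^\perp$ with $\Omega(\bar z,z')-\pi p'=0$ for all $z'\in\mathcal Z$. Insert (20), and choose $\bar\psi(1)$ so that the coefficient of $x'(1)$ vanishes. Since $x'(0)$ and $\eta'$ are arbitrary, their coefficients vanish as well. ■

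*Proof of Theorem 4.3.* Suppose the form is positive definite. Then (20) with $z'=\bar z$ gives (J2). For a solution as in (J1), take $z'=(0,\eta\mathbf 1_{[0,\tau]})$. Then $p'=0$ and $\Omega(z',z')=\Omega(\bar z,z')=0$, so $z'=0$.

Conversely, assume (J1) and (J2). Let $\mathcal Z^\tau$ consist of the elements with $\bar x(0)=\bar x(\tau)=0$ and $\eta=0$ on $(\tau,1]$. These spaces increase with $\tau$. Since the $\mu_i$ are atomless, $\bar z\mapsto\bar x$ is compact from $\mathcal Z$ to $C(\Delta,\mathbb R^n)$. Hence $Q$ is weakly sequentially continuous.

Suppose $\Omega$ is not positive definite on $\mathcal Z^1$. Let $\tau_*$ be the infimum of the $\tau$ for which positivity fails on $\mathcal Z^\tau$. Choose $z^k\in\mathcal Z^{\tau_k}$ with $\tau_k\to\tau_*$, $\sum_i\int c_i(\eta_i^k)^2d\mu_i=1$ and $Q(z^k)\le-1$. A weak limit $z^*$ lies in $\mathcal Z^{\tau_*}$, is nonzero, and has $\Omega(z^*,z^*)\le0$. In particular $\tau_*>0$.

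The union of the spaces $\mathcal Z^\tau$, $\tau<\tau_*$, is dense in $\mathcal Z^{\tau_*}$. Indeed, the ranges of

$$\eta\mapsto\sum_i\int_0^\tau V^{-1}B_i\eta_i\,d\mu_i$$

are increasing subspaces of $\mathbb R^n$, so they are constant on some $[\tau',\tau_*)$. Truncating an element of $\mathcal Z^{\tau_*}$ at a time near $\tau_*$ creates a small endpoint error in this range. A small correction on $[0,\tau']$ removes it.

It follows that $\Omega\ge0$ on $\mathcal Z^{\tau_*}$, so $z^*$ is $\Omega$-orthogonal to this space. Lemma 5.2, applied on $[0,\tau_*]$ with $\mathcal S=\{0\}$, now contradicts (J1).

Thus $\Omega$ is positive definite on $\mathcal Z^1$, and it is coercive there by the weak continuity of $Q$. Therefore $\mathcal Z_{\mathcal S}$ is the direct sum of $\mathcal Z^1$ and its $\Omega$-orthogonal complement in $\mathcal Z_{\mathcal S}$. By Lemma 5.2 the complement consists of solutions of (16). On it $\Omega$ is positive definite by (20) and (J2). ■

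### 5.4. Genericity

*Proof of Theorem 4.4.* For each set $\mathcal I$ of inequality indices put $G=(F_{\mathcal I},K)$. Using the flow of (15), define on $\mathcal O\times\mathbb R^{\dim G}$ the map

$$\Psi_{\mathcal I}(X(0),\pi)=\big(J'(p)+\pi G'(p)+(\psi(0),-\psi(1)),\ G(p)\big),\qquad\pi=(\alpha,\beta).$$

By Theorem 4.2 this is a $C^1$ map between spaces of equal dimension. By Sard's theorem its critical values form a null set. The images of the hyperplanes $\{\alpha_j=0\}$ are null too. Discard every $e$ for which $(e_J,e_{F,\mathcal I},e_K)$ lies in one of these sets for some $\mathcal I$.

For a remaining $e$, a normal extremal with active set $\mathcal I$ gives a preimage of $(e_J,e_{F,\mathcal I},e_K)$ under $\Psi_{\mathcal I}$. Hence all $\hat\alpha_j$ are positive, and $\mathcal K=\mathcal Z_{\mathcal S}$ with $\mathcal S=\ker G'$. The preimage is a regular point. This means that a solution of (16) and a vector $\bar\pi$ can satisfy

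$$\bar p^Tl_{pp}+\bar\pi G'+(\bar\psi(0),-\bar\psi(1))=0,\qquad G'\bar p=0\tag{21}$$

only if both are zero.

If $\lambda=(0,\bar\pi)\in\mathcal N$, then $(\bar x,\bar\psi)=(0,\psi^\lambda)$ solves (16) and (21), so $\lambda=0$. Therefore $\mathcal N=\mathbb R\hat\lambda$, and $M_0$ is a single point.

Assume (a). By Theorems 4.1 and 3.1, $\Omega\ge0$ on $\mathcal Z_{\mathcal S}$. An element of $\mathcal Z_{\mathcal S}$ on which the form vanishes is then $\Omega$-orthogonal to $\mathcal Z_{\mathcal S}$. By Lemma 5.2 it yields a solution of (21), so it is zero. Hence the form is positive definite, and Theorem 4.3 gives (b).

Theorems 4.3 and 3.2 give (b)$\Rightarrow$(c)$\Rightarrow$(d). Finally (d)$\Rightarrow$(a), because $\|x-\hat x\|_\infty=O(\|\zeta\|)$. ■

## References

Agrachev, A. and Beschastnyi, I. (2018) Jacobi fields in optimal control II: One-dimensional variations. arXiv:1811.09217.

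Agrachev, A.A. and Motta, M. (2026) Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434.

Agrachev, A.A., Stefani, G. and Zezza, P.L. (2002) Strong optimality for a bang–bang trajectory. *SIAM J. Control Optim.* **41**, 991–1014.

Anzeletti, L., Richard, A. and Tanré, E. (2021) Regularisation by fractional noise for one-dimensional differential equations with distributional drift. arXiv:2112.05685.

Balka, R. and Peres, Y. (2014) Restrictions of Brownian motion. *C. R. Math. Acad. Sci. Paris* **352**, 1057–1061.

Bass, R.F. and Burdzy, K. (1999) Stochastic bifurcation models. *Ann. Probab.* **27**, 50–108.

Bass, R.F. and Burdzy, K. (2001) The supremum of Brownian local times on Hölder curves. *Ann. Inst. H. Poincaré Probab. Statist.* **37**, 627–642; erratum, **38** (2002).

Catellier, R. and Gubinelli, M. (2016) Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* **126**, 2323–2366.

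Christof, C. and Wachsmuth, G. (2018) No-gap second-order conditions via a directional curvature functional. *SIAM J. Optim.* **28**, 2097–2130.

Davie, A.M. (2007) Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*, rnm124.

Dvoretzky, A., Erdős, P. and Kakutani, S. (1961) Nonincrease everywhere of the Brownian motion process. *Proc. Fourth Berkeley Sympos. Math. Statist. Probab.* **2**, 103–116.

Hestenes, M.R. (1951) Applications of the theory of quadratic forms in Hilbert space to the calculus of variations. *Pacific J. Math.* **1**, 525–581.

Milyutin, A.A. and Osmolovskii, N.P. (1998) *Calculus of Variations and Optimal Control*. Transl. Math. Monogr. **180**, AMS, Providence.

Osmolovskii, N.P. and Maurer, H. (2005) Equivalence of second order optimality conditions for bang–bang control problems. Part 1: Main results. *Control and Cybernetics* **34** (3).

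Osmolovskii, N.P. and Veliov, V.M. (2020) Metric sub-regularity in optimal control of affine problems with free end state. *ESAIM Control Optim. Calc. Var.* **26**, 47.

Poggiolini, L. and Spadini, M. (2011) Strong local optimality for a bang-bang trajectory in a Mayer problem. *SIAM J. Control Optim.* **49**, 140–161.

Xiao, Y. (1997) Hölder conditions for the local times and the Hausdorff measure of the level sets of Gaussian random fields. *Probab. Theory Related Fields* **109**, 129–157.
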